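\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\est}{\widehat{\theta}_n}
\newcommand{\dhel}{d_{\mathrm{hel}}}
\newcommand{\dkl}[2]{D_{\mathrm{kl}}(#1\|#2)}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\minimax}{\mathfrak{M}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Distribution free M-estimation when minimizers are unique}
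\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study M-estimation of a parameter in $\R^d$ under a continuous loss that
need not be convex, smooth, or bounded. We assume instead that each weighted
empirical risk has a unique minimizer, which varies continuously with the
weights. Empirical risk minimization with weights randomly perturbed by at
most $1/n$ then returns, with high probability, an \emph{exact} population
minimizer for a distribution within squared Hellinger distance
$O(d\log^5 n/n)$ of the truth. This holds for every distribution under which
the loss is integrable, with a numerical constant. The order $d/n$ is
unimprovable, and the result fails without the perturbation. It follows that
every bounded loss of this kind is learnable at rate $\sqrt{d/n}$ up to
logarithms. For possibly unbounded losses of this kind on compact parameter
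spaces, we obtain a necessary and sufficient condition for distribution free
minimization, which carries the dividing line of Areces and Duchi beyond
convex problems. The dimension enters the proof only through the
Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}

Let $\ell_z(\theta)$ be the loss of a parameter
$\theta\in\Theta\subset\R^d$ on an example $z\in\mc{Z}$. Given an i.i.d.\
sample $Z_1,\ldots,Z_n$ from an unknown distribution $P$, the M-estimation
problem is to minimize
\begin{equation*}
  L_P(\theta):=\E_P[\ell_Z(\theta)].
\end{equation*}
Areces and Duchi~\cite{ArecesDu25} ask when this is possible with no
assumptions on $P$. For convex losses they determine exactly when the excess
risk can vanish uniformly. Their impossibility results have a common form:
two distributions are too close to tell apart, yet they call for different
parameters. Their positive results rest on convexity, through the stochastic
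subgradient method.

This suggests a broader question. Is the existence of indistinguishable
distributions the \emph{only} difficulty in finite-dimensional M-estimation,
at every $P$, and must the loss be convex for this to be so? To pose the
question without committing to a measure of error, we borrow the notion of
backward error from numerical analysis. It records how far the data
distribution must move for a proposed answer to become exactly right:
\begin{equation}
  \label{eqn:backward}
  \mathsf{back}_P(\theta):=\inf\Big\{\dhel^2(P,P')\;\Big|\;
  \theta\in\argmin_{\Theta}L_{P'}\Big\}.
\end{equation}
A sample of size $n$ cannot reliably separate distributions at squared
Hellinger distance much below $1/n$. An estimator with backward error near
$1/n$ has therefore solved a problem that the data can barely distinguish
from the true one. The quantity~\eqref{eqn:backward} does not change when we
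rescale the loss or reparametrize $\Theta$, so one can hope for a bound that
involves no constants of the problem.

We prove such a bound for continuous losses under the following assumption.

\begin{assumption}
  \label{assumption:unique}
  For every $k$, all $z_1,\ldots,z_k\in\mc{Z}$, and all
  $w\in\R^k_+\setminus\{0\}$, the function $\sum_i w_i\ell_{z_i}$ has exactly
  one minimizer over $\Theta$, and this minimizer is continuous in $w$.
\end{assumption}

\noindent
For compact $\Theta$ the continuity is automatic, and the assumption asks only
for uniqueness. Our estimator is empirical risk minimization with a small
random perturbation of the weights:
\begin{equation}
  \label{eqn:estimator}
  \est:=\argmin_{\theta\in\Theta}\sum_{i=1}^n W_i\,\ell_{Z_i}(\theta),
  \qquad W_i\stackrel{\textup{iid}}{\sim}\mathsf{Uniform}[1,1+1/n].
\end{equation}
The main result, Theorem~\ref{theorem:backward}, states that with probability
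at least $1-\delta$,
\begin{equation*}
  \mathsf{back}_P(\est)\le C\,\frac{d\log^5 n+\log(1/\delta)}{n}
\end{equation*}
for every such loss and every $P$ under which it is integrable, where $C$ is
a numerical constant. Counting the parameters of a nonconvex problem
ordinarily says nothing about its difficulty, as a single real parameter can
encode an unlearnable class. Once minimizers are unique, the count becomes
valid.

The classical route to such conclusions is uniform convergence of empirical
risks~\cite{Vapnik98}. It is unavailable here. Shalev-Shwartz et
al.~\cite{ShalevShSrSr10} show that learnable problems may lack it, and
Feldman~\cite{Feldman16} shows that it fails even for bounded convex losses in
the plane. Tian and Royset~\cite{TianRo25} establish a similar failure for
subdifferentials of Lipschitz convex losses. The usual substitutes, stability
of regularized minimizers and stochastic gradient methods, rely on convexity.

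The closest work is that of Areces, Duchi, and
Sommers~\cite{ArecesDuSo26a,ArecesDuSo26b} on stationary points. For Lipschitz
convex losses, and more generally bounded monotone operators, they show that a
random linear tilt of the regularized empirical problem has stationarity
residual $O(\sqrt{d/n})$. They change variables and expand a Jacobian
determinant into terms that each involve at most $d$ observations. We use a
version of this idea as well. In our setting, however, there are no gradients
or Hessians, and a linear tilt can destroy uniqueness, so most of the work
lies in finding a determinant to expand. Randomly weighted estimators
themselves go back to the Bayesian and weighted likelihood
bootstraps~\cite{Rubin81,NewtonRa94}.

Donoho and Liu~\cite{DonohoLi91} show that a Hellinger modulus of continuity
determines the minimax rate for linear functionals, and for some nonlinear
ones. Chatterjee et al.~\cite{ChatterjeeDuLaZh16} use a local modulus as an
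instance-specific benchmark for stochastic convex optimization, and attain it
in one dimension. Areces and Duchi~\cite{ArecesDu25} ask whether
instance-specific guarantees are possible in distribution free M-estimation.
A backward error bound supplies one.

Section~\ref{sec:results} states the main theorem and derives from it a
characterization of the solvable problems and an instance-specific bound on
parameter error. It also shows that neither the perturbation nor the
assumption can simply be dropped. Section~\ref{sec:proofs} contains the
proofs, and Section~\ref{sec:discussion} lists open questions.

\paragraph{Notation}
The space $\mc{Z}$ is standard Borel, $\Theta\subset\R^d$ is Borel, and
$\ell_z(\theta)\in\R$ is measurable in $z$ and continuous in $\theta$. The loss
is \emph{integrable} under $P$ if
$\E_P[\sup_{\theta\in\Theta_0}|\ell_Z(\theta)|]<\infty$ for each compact
$\Theta_0\subset\Theta$, and $\mc{P}$ is the set of such $P$. We write
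$L_P^\star=\inf_\Theta L_P$ and $\Theta^\star(P)=\argmin_\Theta L_P$. The
squared Hellinger distance is $\dhel^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that
$\tv{P-Q}^2\le 2\dhel^2(P,Q)\le\dkl{Q}{P}$. For $I\subset[n]=\{1,\ldots,n\}$,
$\R^I$ is the space of vectors in $\R^n$ supported on $I$, and $\ones_I$ is the
indicator vector of $I$. We take $n\ge2$, and $C$ denotes a numerical constant
whose value may change between occurrences.

\section{Bounds on the backward error and the risk}
\label{sec:results}

Our results hold in either of two settings:
\begin{enumerate}
\item[(a)] Assumption~\ref{assumption:unique} holds.
\item[(b)] The set $\Theta$ is compact and convex, and each $\ell_z$ is convex.
  Here $\est$ is the minimizer in~\eqref{eqn:estimator} of least Euclidean
  norm.
\end{enumerate}
Setting (b) follows from (a) by a limiting argument. Setting (a) contains many
nonconvex problems.

\begin{example}[Losses with unique minimizers]
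  In the language of forecast evaluation~\cite{Gneiting11},
  Assumption~\ref{assumption:unique} says that on finitely supported
  distributions, $\ell$ is a strictly consistent scoring function for an
  $\R^d$-valued functional that is continuous along mixtures. For instance,
  let $\phi$ be strictly convex and $\mc{C}^1$ on $\mc{Z}=\Theta=\R^d$. The
  Bregman score
  $\ell_z(\theta)=\phi(z)-\phi(\theta)-\langle\nabla\phi(\theta),z-\theta\rangle$
  has the mean as its unique minimizer, but it is typically nonconvex in
  $\theta$. The assumption also holds for all geodesically strictly convex
  losses on a compact convex subset of a $d$-dimensional Hadamard manifold.
\end{example}

\subsection{The backward error bound}

For $\delta\in(0,1)$, define the rate
\begin{equation*}
  \rho_n(\delta):=\frac{d\log^5 n+\log(1/\delta)}{n}.
\end{equation*}

\begin{theorem}
  \label{theorem:backward}
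  In setting (a) or (b), let $P\in\mc{P}$. With probability at least
  $1-\delta$, the estimator~\eqref{eqn:estimator} minimizes $L_{P'}$ over
  $\Theta$ for a distribution $P'=(1-\eta)Q+\eta R\in\mc{P}$, where $R$ is
  supported on the sample and
  \begin{equation*}
    \dkl{Q}{P}\le C\rho_n(\delta),\qquad \eta\le C\rho_n(\delta).
  \end{equation*}
  In particular, $\dhel^2(P,P')\le C\rho_n(\delta)$.
\end{theorem}

In setting (a), both the hypothesis and the conclusion are invariant under
homeomorphisms of $\Theta$. A compact metric space of covering dimension $d$
embeds in $\R^{2d+1}$ by the Menger--N\"obeling theorem, so the result also
holds for such parameter spaces.

Three examples mark the limits of the theorem.

\begin{example}[The rate is sharp up to logarithms]
  Let $\mc{Z}=[d+1]$, let $\Theta$ be the $d$-dimensional probability simplex,
  and let $\ell_z(\theta)=\|\theta-e_z\|_2^2$. Then $\theta$ minimizes
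  $L_{P'}$ only for $P'=\theta$. The backward error is thus the squared
  Hellinger error in estimating a distribution on $d+1$ points, whose minimax
  order is well known to be $\min\{1,d/n\}$.
\end{example}

\begin{example}[The perturbation is needed]
  \label{example:erm}
  We adapt a construction of Feldman~\cite{Feldman16}. Fix $n$, let
  $\mc{Z}=[4n]$, let $\Theta$ be the closed unit disc, and set
  $u_z=(1,(n+1)^{-z})$. For a multiset $\sigma$ of $n$ examples, let
  $\theta_\sigma$ be the unit vector in the direction $\sum_{z\in\sigma}u_z$.
  Distinct multisets give distinct vectors, so for some $\gamma\in(0,1/20]$ the
  caps $\{\theta\in\Theta\mid\langle\theta_\sigma,\theta\rangle>1-\gamma\}$ are
  disjoint. The losses
  \begin{equation*}
    \ell_z(\theta)=\|\theta-u_z\|_2^2+\frac1\gamma\sum_{\sigma\not\ni z}
    \big[\langle\theta_\sigma,\theta\rangle-1+\gamma\big]_+
  \end{equation*}
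  are strictly convex and take values in $[0,6]$. On the sample $\sigma$, the
  point $\theta_\sigma$ minimizes the quadratic part of the empirical risk and
  makes its hinge terms vanish, so it is the unperturbed empirical minimizer.

  Under the uniform distribution $P$, the hinge terms contribute at least
  $3/4$ to $L_P(\theta_\sigma)$. Moving to $(1-\gamma)\theta_\sigma$ removes
  them and adds at most $5\gamma\le1/4$ to the quadratic part. The excess risk
  is therefore at least $1/2$ on every sample. Consequently
  $\tv{P-P'}\ge1/24$ whenever $\theta_\sigma$ minimizes $L_{P'}$.
\end{example}

\begin{example}[Continuity of the loss is not enough]
  \label{example:nonunique}
  Let $\Theta=[0,1]$, let $\mc{Z}$ consist of all continuous functions
  $z:[0,1]\to[0,1]$, and set $\ell_z(\theta)=z(\theta)$. For $N=4n$, choose
  $z_1,\ldots,z_{2N}$ so that $(z_i(\theta))_{i\le 2N}$ traces a polygonal path
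  whose vertices are all the binary vectors with $N$ ones. Let $P$ be uniform
  on a random half of these examples, so that $L_P^\star=0$. Given the sample,
  each unseen example lies in that half with probability at least
  $(N-n)/(2N)$, and at every $\theta$ the unseen losses sum to at least $N-n$.
  Every estimator thus has expected excess risk at least
  $(N-n)^2/(2N^2)>1/4$.
\end{example}

\subsection{The minimax bounds: excess risk}

Let $\bar\ell_z(\theta):=\ell_z(\theta)-\inf_\Theta\ell_z$ be the anchored
loss. When it is bounded, Theorem~\ref{theorem:backward} gives a rate at once.

\begin{corollary}
  \label{corollary:bounded}
  In setting (a) or (b), suppose that $\bar\ell_z(\theta)\le M$ for all $z$
  and $\theta$. Then for each $P\in\mc{P}$, with probability at least
  $1-\delta$,
  \begin{equation*}
    L_P(\est)-L_P^\star\le CM\sqrt{\rho_n(\delta)}.
  \end{equation*}
\end{corollary}
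\begin{proof}
  For each $\theta$, the function $z\mapsto\ell_z(\est)-\ell_z(\theta)$ takes
  values in $[-M,M]$ and has nonpositive mean under $P'$. Its mean under $P$ is
  at most $2M\tv{P-P'}$.
\end{proof}

Now let $\Theta$ be compact, and allow the loss to be unbounded in $z$. Define
the minimax risk
\begin{equation*}
  \minimax_n:=\inf_{\widetilde\theta_n}\sup_{P\in\mc{P}}
  \E\big[L_P(\widetilde\theta_n)-L_P^\star\big],
\end{equation*}
where the infimum is over possibly randomized estimators. For a probability
measure $\mu$ on $\Theta$ we write $\ell_z(\mu)=\int\ell_z\,d\mu$, and likewise
$\bar\ell_z(\mu)$ and $L_P(\mu)$. The following condition asks that every
problem have a nearly optimal decision whose loss on any single example is
controlled.

\begin{condition}
  \label{cond:regret}
  For each $\epsilon>0$ there is $M(\epsilon)<\infty$ such that every finitely
  supported $Q$ admits a probability measure $\mu$ on $\Theta$ with
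  \begin{equation*}
    L_Q(\mu)\le L_Q^\star+\epsilon
    \quad\text{and}\quad
    \sup_{z\in\mc{Z}}\bar\ell_z(\mu)\le M(\epsilon).
  \end{equation*}
\end{condition}

\begin{theorem}
  \label{theorem:dividing-line}
  In setting (a) or (b), let $\Theta$ be compact. If
  Condition~\ref{cond:regret} fails, then $\inf_n\minimax_n>0$. If it holds,
  then $\minimax_n\to0$, and for every $\epsilon>0$,
  \begin{equation*}
    \minimax_n\le2\epsilon+CM(\epsilon)\sqrt{\frac{d\log^5n}{n}}.
  \end{equation*}
\end{theorem}

For convex losses one may replace $\mu$ by its mean. The condition then asks
for near minimizers at which the anchored losses are uniformly bounded. The
interior Lipschitz condition of~\cite{ArecesDu25} provides such points, by
shrinking a minimizer toward the interior of $\Theta$. That paper also treats
unbounded domains and losses that are infinite on the boundary, which
Theorem~\ref{theorem:dividing-line} does not. Without convexity or uniqueness,
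Condition~\ref{cond:regret} is no longer sufficient, as
Example~\ref{example:nonunique} shows.

\subsection{Instance-specific bounds}

Fix any norm on $\R^d$. For $P\in\mc{P}$ with $\Theta^\star(P)\ne\emptyset$,
define the parameter error and its local modulus
\begin{align*}
  \mathsf{err}_P(\theta)&:=\sup_{\theta^\star\in\Theta^\star(P)}
  \|\theta-\theta^\star\|,\\
  \omega_P(r)&:=\sup\big\{\mathsf{err}_P(\theta)\mid
  \theta\in\Theta^\star(Q),\ Q\in\mc{P},\ \dhel^2(P,Q)\le r\big\}.
\end{align*}

\begin{corollary}
  \label{corollary:instance}
  In setting (a) or (b), for each such $P$ we have
  $\mathsf{err}_P(\est)\le\omega_P(C\rho_n(\delta))$ with probability at least
  $1-\delta$. Conversely, if $t<\omega_P(1/(8n))$, there is $Q\in\mc{P}$ such
  that every estimator $\widetilde\theta_n$ satisfies
  \begin{equation*}
    \max_{P_0\in\{P,Q\}}
    P_0^n\big(\mathsf{err}_{P_0}(\widetilde\theta_n)\ge t/2\big)\ge\frac14.
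  \end{equation*}
\end{corollary}
\begin{proof}
  The upper bound is immediate from Theorem~\ref{theorem:backward}. The lower
  bound is Le Cam's two-point argument. Choose $Q$ with
  $\dhel^2(P,Q)\le1/(8n)$ such that $L_P$ and $L_Q$ have minimizers more than
  $t$ apart. No point has error below $t/2$ for both distributions, while
  $\tv{P^n-Q^n}^2\le2n\,\dhel^2(P,Q)\le1/4$.
\end{proof}

Thus at every $P$, and for all norms simultaneously, $\est$ attains the
two-point lower bound up to a factor $O(d\log^5n)$ in sample size. The lower
bound applies even to estimators that are told $P$ and its hardest
alternative. Neither bound requires the minimizer to be a differentiable
functional.

\subsection{Proof outline}

Fix the sample, and let $\theta(w)$ be the minimizer of $\sum_iw_i\ell_{z_i}$
(of least norm in setting (b)). The main step shows that the law of
$\theta(W)$ is dominated by the laws of estimators that use few observations.
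This is a randomized analogue of sample compression~\cite{LittlestoneWa86}.

\begin{proposition}
  \label{proposition:compression}
  For $d\le n$ there is an integer $s=s(d,n)$ with $1\le s\le Cd\log^4n$ such
  that the following holds whenever $4s\le n$. In setting (a) or (b), for all
  $z_1,\ldots,z_n$ and all Borel $\Lambda\subset\Theta$,
  \begin{equation}
    \label{eqn:compression}
    \P\big(\theta(W)\in\Lambda\big)\le n^{6s}\sum_{S,J}
    \P\big(\theta(\ones_J+\xi_S)\in\Lambda\big).
  \end{equation}
  The sum is over ordered pairs of disjoint sets $S,J\subset[n]$ of size $s$,
  and $\xi_S$ is uniform on $[0,n^4]^S$.
\end{proposition}

The weights that share a minimizer form a convex cone, and the Borsuk--Ulam
theorem forces each such cone to be flat in all but $d$ directions. From this
we find, for each relevant cone, a small set $S$ of observations that can
offset every other observation individually (Section~\ref{sec:cones}). We then
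take a Legendre transform in the weights indexed by $S$. It represents each
remaining observation by a \emph{convex} function of $s$ variables. The volume
of weights leading to $\Lambda$ is at most a Monge--Amp\`ere measure of a
weighted sum of these functions. That measure is a polynomial of degree $s$ in
the weights, so each of its terms involves at most $s$ further observations
(Section~\ref{sec:compression}). Finally, an estimator based on few
observations is independent of the others, and a conditioning argument
produces the distribution $P'$ (Section~\ref{sec:proof-backward}).

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Background}

The Borsuk--Ulam theorem states that a continuous map from a sphere in
$\R^{d+1}$ to $\R^d$ takes the same value at some pair of antipodal points. We
use three further known results. The first is the spread lemma of Frankston,
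Kahn, Narayanan, and Park~\cite{FrankstonKaNaPa21}, which builds on Alweiss,
Lovett, Wu, and Zhang~\cite{AlweissLoWuZh21}.

\begin{lemma}
  \label{lemma:spread}
  There is a numerical constant $C_0\ge1$ with the following property. Let
  $q\ge2$, and let $X$ be a random subset of a finite set such that $|X|\le q$
  and $\P(B\subset X)\le p^{|B|}$ for every set $B$. Let $D$ contain each
  element independently with probability $\min\{1,C_0p\log q\}$. Then with
  probability at least $1/2$, $D$ contains a set in the support of the law of
  $X$.
\end{lemma}

The second is the existence of mixed Monge--Amp\`ere
measures~\cite{PassareRu04,ColesantiLuMu22}. Write
$\partial\varphi(\Gamma)=\bigcup_{p\in\Gamma}\partial\varphi(p)$.

\begin{lemma}
  \label{lemma:mixed}
  Let $\varphi_0,\ldots,\varphi_k:\R^s\to\R$ be convex and let
  $\Gamma\subset\R^s$ be compact. Then
  $t\mapsto\vol(\partial(\sum_jt_j\varphi_j)(\Gamma))$ agrees on $\R_+^{k+1}$
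  with a homogeneous polynomial of degree $s$ that has nonnegative
  coefficients.
\end{lemma}

\noindent
For smooth functions this is the expansion of
$\int_\Gamma\det(\sum_jt_j\nabla^2\varphi_j)$ in mixed discriminants.

The third concerns measurability. Let $E$ be a Borel subset of the product of
a standard Borel space and a Polish space, with compact sections. Then $E$ has
a Borel projection, on which it admits a Borel
selection~\cite[Thm.~18.18]{Kechris95}. Optimality of $\theta$ can be checked
against a countable dense subset of $\Theta$, so this result shows in
particular that $\theta(w)$ is jointly Borel in the weights and the sample in
setting (a).

\subsection{The cones of weights with a common minimizer}
\label{sec:cones}

Let Assumption~\ref{assumption:unique} hold, fix $z_1,\ldots,z_n$, and write
$\ell(\theta)=(\ell_{z_i}(\theta))_{i=1}^n$. The range of
$w\mapsto\theta(w)$ is the continuous image of a simplex. In proving
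Proposition~\ref{proposition:compression} we may replace $\Theta$ by this
range, and so assume that $\Theta$ is compact. Define
\begin{equation*}
  H(w):=\min_{\theta\in\Theta}\langle w,\ell(\theta)\rangle,
  \qquad
  K_\theta:=\{w\in\R^n_+\mid\langle w,\ell(\theta)\rangle=H(w)\}.
\end{equation*}
The function $H$ is concave and continuous. Each $K_\theta$ is a convex cone,
the set $\{(\theta,w)\mid w\in K_\theta\}$ is closed, and a nonzero
$w\in\R^n_+$ belongs to $K_\theta$ exactly when $\theta(w)=\theta$.

\begin{lemma}
  \label{lemma:flat}
  Let $v\in K_\theta$, and let $V\subset\R^{\supp v}$ be a subspace of
  dimension at least $d+1$. Then $v\pm u\in K_\theta$ for some nonzero
  $u\in V$.
\end{lemma}
\begin{proof}
  Take a sphere about the origin in a $(d+1)$-dimensional subspace of $V$,
  small enough that $v+u$ is positive on $\supp v$ for each of its points $u$.
  By the Borsuk--Ulam theorem, $\theta(v+u)=\theta(v-u)$ for one of them. This
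  common minimizer also minimizes the loss with the summed weights $2v$, so it
  equals $\theta$.
\end{proof}

For the rest of this subsection, fix a cone $K=K_\theta$ that meets $[1,2]^n$.
We use twice the fact that on a nonempty closed convex subset of an orthant,
$\|\cdot\|_1$ attains its minimum at an extreme point. For $X,A\subset[n]$, say
that $A$ \emph{completes} $X$ if some $v\in K\cap\R^{X\cup A}$ satisfies
$v\ge\ones_X$ and $\|v\|_1\le2n$.

\begin{lemma}
  \label{lemma:complete}
  Every $X\subset[n]$ is completed by a set of size at most $d$.
\end{lemma}
\begin{proof}
  Let $v$ be an extreme point of $\{v\in K\mid v\ge\ones_X\}$ with minimal
  $\ell_1$-norm. Since $K$ meets $[1,2]^n$, we have $\|v\|_1\le2n$. Let
  $A=\supp v\setminus X$. If $|A|>d$, then Lemma~\ref{lemma:flat} with
  $V=\R^A$ contradicts extremality.
\end{proof}

The completing set depends on $X$. We need one small set that works for each
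index separately. Say that $I$ \emph{balances} $j$ if $j\in I$ or $I$
completes $\{j\}$. This property persists when $I$ grows. Set
\begin{equation*}
  q:=2\lceil d\log_2(n+1)\rceil,\quad a:=2C_0\log q,\quad\kappa:=8a^2q,\quad
  s_0:=\lceil\kappa(1+\log n)\rceil,\quad s:=2s_0+d.
\end{equation*}
Then $a>2$ and $d\le q/2$, and for $d\le n$ we have $s\le Cd\log^4n$.

\begin{lemma}
  \label{lemma:balance}
  Some $I\subset[n]$ with $|I|\le s_0$ balances every $j\in[n]$.
\end{lemma}
\begin{proof}
  We claim that for each nonempty $J\subset[n]$, with $N=|J|$, there is a set
  $U$ that balances more than $N|U|/\kappa$ elements of $J$. Such a set
  balances at least one element and has $|U|<\kappa$.

  The claim implies the lemma. Start from $I=\emptyset$, and repeatedly add to
  $I$ the set $U$ that the claim provides for the indices not yet balanced.
  After adding sets of total size $t$, at most $ne^{-t/\kappa}$ indices remain
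  unbalanced. Hence $t\le\kappa\log n$ before the last step, and the last step
  adds fewer than $\kappa$ elements.

  If $N\le aq$, the claim holds with $U=J$. Suppose that $N>aq$ and put
  $p=q/N$. There are at most $(n+1)^d\le2^{q/2}$ subsets of $[n]$ of size at
  most $d$. By Lemma~\ref{lemma:complete}, one of them, say $A$, completes at
  least a fraction $2^{-q/2}$ of the $q$-element subsets of $J$. Let $X$ be
  uniform among those it completes. Then
  \begin{equation*}
    \P(B\subset X)\le2^{q/2}p^{|B|}\quad\text{for all }B\subset J.
  \end{equation*}
  Choose $B$ maximal under inclusion subject to
  $\P(B\subset X)\ge(2p)^{|B|}$, a condition the empty set satisfies. The
  display gives $|B|\le q/2$. Maximality gives
  \begin{equation*}
    \P(B'\subset X\mid B\subset X)\le(2p)^{|B'|}
    \quad\text{for all }B'\subset J\setminus B.
  \end{equation*}

  Let $D$ contain each element of $J\setminus B$ independently with
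  probability $ap<1$. Apply Lemma~\ref{lemma:spread} to the conditional law of
  $X\setminus B$. With probability at least $1/2$, the set $B\cup D$ contains a
  $q$-element set $X$ that $A$ completes. In that case the vector witnessing
  this completion shows that each of the at least $q/2$ indices
  $j\in X\setminus B$ is balanced by $A\cup B\cup(D\setminus\{j\})$. As the
  event $j\in D$ is independent of $D\setminus\{j\}$, we obtain
  \begin{equation*}
    \frac q4\le\sum_{j\in J\setminus B}
    ap\cdot\P\big(A\cup B\cup(D\setminus\{j\})\text{ balances }j\big).
  \end{equation*}
  The expected fraction of $J$ balanced by $U=A\cup B\cup D$ is therefore at
  least $q/(4apN)=1/(4a)$. On the other hand,
  $\E|U|\le d+q/2+aq<2aq=\kappa/(4a)$. Some outcome of $U$ thus satisfies the
  claim.
\end{proof}

If $I$ balances every index, then after rescaling we have vectors
\begin{equation}
  \label{eqn:rays}
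  r^j\in K\cap\R^{I\cup\{j\}},\qquad r^j_j=1,\qquad\|r^j\|_1\le2n
  \qquad(j\notin I).
\end{equation}
The next lemma decomposes any $w\in K\cap[1,2]^n$ along these vectors, after a
sparse shift.

\begin{lemma}
  \label{lemma:split}
  Let $4s\le n$ and $|I|\le s_0$, and let the vectors $r^j$
  satisfy~\eqref{eqn:rays}. For each $w\in K\cap[1,2]^n$ there is a set
  $S\supset I$ of size $s$ such that, with $m:=2n\sum_{j\in S\setminus I}r^j$,
  \begin{equation}
    \label{eqn:split}
    r^0:=w+m-\sum_{j\notin S}w_jr^j\ \in\ K\cap[0,2n^3]^S.
  \end{equation}
\end{lemma}
\begin{proof}
  For $\lambda\in\R^{[n]\setminus I}$ let
  $v(\lambda)=w+\sum_{j\notin I}(\lambda_j-w_j)r^j$, whose $j$th coordinate is
  $\lambda_j$ for $j\notin I$. The set $\{\lambda\mid v(\lambda)\in K\}$ is a
  closed convex subset of an orthant, and it contains $(w_j)_{j\notin I}$. Let
  $\lambda$ be an extreme point with minimal $\ell_1$-norm, so that
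  $\|\lambda\|_1\le2n$, and let $A=\supp\lambda$.

  The combinations $\sum_{j\in A}c_jr^j$ that vanish on $I$ form a subspace of
  $\R^A$ of dimension at least $|A|-|I|$. If this dimension exceeded $d$, then
  Lemma~\ref{lemma:flat} would give $c\ne0$ with $v(\lambda\pm c)\in K$,
  contradicting extremality. So $|A|\le|I|+d$, and we may choose
  $S\supset I\cup A$ of size $s$. Then
  \begin{equation*}
    r^0=v(\lambda)+\sum_{j\in S\setminus I}(2n+w_j-\lambda_j)r^j
  \end{equation*}
  is a nonnegative combination of vectors in $K\cap\R^S$. Finally,
  $\|r^0\|_1\le\|w+m\|_1\le2n+4sn^2\le2n^3$.
\end{proof}

\subsection{Proof of Proposition~\ref{proposition:compression}}
\label{sec:compression}

We begin with setting (a). For each $I$ with $|I|\le s_0$, let $\Theta_I$ be
the closed set of those $\theta$ for which $K_\theta$ contains vectors
satisfying~\eqref{eqn:rays}, and fix Borel choices $r^j(\theta)$ on
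$\Theta_I$. For $S\supset I$ of size $s$, let $E_{I,S}$ be the Borel set of
$w\in[1,2]^n$ such that $\theta(w)\in\Theta_I$ and~\eqref{eqn:split} holds for
$K_{\theta(w)}$ with these choices. By Lemmas~\ref{lemma:balance}
and~\ref{lemma:split}, the sets $E_{I,S}$ cover $[1,2]^n$.

Fix $I$ and $S$. The shift $m=m(\theta)\in K_\theta\cap\R^S$ is now a function
of $\theta$ alone. Fix also $x\in[1,2]^{[n]\setminus S}$, and define
\begin{equation*}
  Y:=\big\{y\in[1,2]^S\mid x+y\in E_{I,S},\ \theta(x+y)\in\Lambda\big\}.
\end{equation*}
We will show that
\begin{equation}
  \label{eqn:slice}
  \vol(Y)\le2^s\sum_{J}
  \vol\big\{y\in[0,n^4]^S\mid\theta(\ones_J+y)\in\Lambda\big\},
\end{equation}
where $J$ ranges over the subsets of $[n]\setminus S$ of size $s$, and volumes
are taken in $\R^S$.

By Lusin's theorem, it suffices to bound the volume of each nonempty compact
$Y_0\subset Y$ on which $y\mapsto m(\theta(x+y))$ is continuous. Let
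$\Lambda_0=\theta(x+Y_0)$, a compact subset of $\Lambda\cap\Theta_I$. A
continuous surjection between compact metric spaces is a quotient map, so $m$
is continuous on $\Lambda_0$. Define $F(y)=y+m(\theta(x+y))$ for $y\in Y_0$.

\paragraph{The shift does not decrease volume.}
We approximate by finitely many parameters, much as Caravenna and
Daneri~\cite{CaravennaDa10} do in studying the faces of a convex function. Let
$\theta_1,\theta_2,\ldots$ be a dense sequence in $\Lambda_0$. For
$y\in\R^S_+$, let $i_k(y)$ be the smallest index $i\le k$ that minimizes
$\langle x+y,\ell(\theta_i)\rangle$, and set
$F_k(y)=y+m(\theta_{i_k(y)})$. Because $\theta_i$ minimizes
$\langle m(\theta_i),\ell(\cdot)\rangle$, we have $i_k(F_k(y))=i_k(y)$. Thus
$F_k$ translates each of the disjoint Borel sets $\{i_k=i\}$ into itself. In
particular, it is injective and preserves volume.

For $y\in Y_0$, every limit point of $\theta_{i_k(y)}$ minimizes
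$\langle x+y,\ell(\cdot)\rangle$, and so equals $\theta(x+y)$. Hence
$F_k(y)\to F(y)$. For any open set $O\supset F(Y_0)$, it follows that
\begin{equation*}
  \vol(Y_0)=\lim_{k\to\infty}\vol\{y\in Y_0\mid F_k(y)\in O\}\le\vol(O).
\end{equation*}
Therefore $\vol(Y_0)\le\vol(F(Y_0))$.

\paragraph{Passing to convex functions.}
Put $e_0=0$, and let $e_j$ be the $j$th basis vector for $j\ge1$. For $j=0$ and
for $j\in[n]\setminus S$, define
\begin{equation*}
  \varphi_j(p):=\max_{y\in[0,2n^3]^S}
  \big\{\langle p,y\rangle+H(e_j+y)\big\},\qquad p\in\R^S.
\end{equation*}
This is the conjugate of a closed convex function with compact domain. It is
thus finite and convex, and $\partial\varphi_j(p)$ is the set of maximizers.

For $\theta\in\Lambda_0$ let $p_\theta=-(\ell_{z_i}(\theta))_{i\in S}$. By the
definition of $H$,
\begin{equation*}
  \langle p_\theta,y\rangle+H(e_j+y)\le\langle e_j,\ell(\theta)\rangle,
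\end{equation*}
with equality if and only if $e_j+y\in K_\theta$. Equality occurs at $y=0$ when
$j=0$, and at $y=r^j(\theta)-e_j$ otherwise. Consequently
\begin{equation}
  \label{eqn:subdifferential}
  \partial\varphi_j(p_\theta)=\big\{y\in[0,2n^3]^S\mid e_j+y\in K_\theta\big\}
  \quad\text{for }\theta\in\Lambda_0.
\end{equation}
For $y\in Y_0$ and $\theta=\theta(x+y)$, the decomposition~\eqref{eqn:split}
reads $F(y)=r^0+\sum_{j\notin S}x_j(r^j-e_j)$. With the compact set
$\Gamma=\{p_\theta\mid\theta\in\Lambda_0\}$,
equation~\eqref{eqn:subdifferential} now gives
\begin{equation*}
  F(Y_0)\subset\partial\Big(\varphi_0+\sum_{j\in[n]\setminus S}
  x_j\varphi_j\Big)(\Gamma).
\end{equation*}

\paragraph{Expanding the volume.}
Let $g(t)=\vol(\partial(\varphi_0+\sum_{j\in[n]\setminus S}
t_j\varphi_j)(\Gamma))$. By Lemma~\ref{lemma:mixed}, $g$ is a polynomial of
degree at most $s$ with nonnegative coefficients. The variables of any one
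monomial lie in some $J\subset[n]\setminus S$ of size $s$, and $x_j\le2$. So
\begin{equation*}
  \vol(Y_0)\le g(x)\le2^s\sum_Jg(\ones_J).
\end{equation*}
Suppose that $y\in\partial(\varphi_0+\sum_{j\in J}\varphi_j)(p_\theta)$ for
some $\theta\in\Lambda_0$. The sum rule for subdifferentials
and~\eqref{eqn:subdifferential} show that $\ones_J+y\in K_\theta$, and that the
coordinates of $y$ lie in $[0,2(s+1)n^3]\subset[0,n^4]$. Thus
$\theta(\ones_J+y)=\theta\in\Lambda$. This bounds $g(\ones_J)$ by the
corresponding term of~\eqref{eqn:slice}, which proves that inequality.

Given the weights outside $S$, the vector $(W_i)_{i\in S}$ has density at most
$n^s$. Integrating~\eqref{eqn:slice} over $x$ yields
\begin{equation*}
  \P\big(W\in E_{I,S},\ \theta(W)\in\Lambda\big)
  \le2^sn^{5s}\sum_J\P\big(\theta(\ones_J+\xi_S)\in\Lambda\big).
\end{equation*}
Sum over $S$ and the at most $2^s$ sets $I\subset S$. Since $4^s\le n^s$, we
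obtain~\eqref{eqn:compression}.

\paragraph{Convex losses.}
In setting (b), the losses $\ell_z+\gamma\|\cdot\|_2^2$ satisfy
Assumption~\ref{assumption:unique} for each $\gamma>0$. As $\gamma\downarrow0$,
their minimizers converge to the least-norm minimizer $\theta(w)$ for every
$w\ne0$, which also shows that the latter is Borel. The two measures compared
in~\eqref{eqn:compression} therefore converge weakly. An inequality between
finite measures on a compact metric space can be tested on nonnegative
continuous functions, so it passes to the limit. \qed

\subsection{Proof of Theorem~\ref{theorem:backward}}
\label{sec:proof-backward}

If $d>n$ or $4s>n$, then $C\rho_n(\delta)\ge1$ for a large enough $C$. In that
case take $Q=P$, $\eta=1$, and $R$ the weighted empirical distribution. We may
thus assume that Proposition~\ref{proposition:compression} applies.

\paragraph{The estimate is plausible for fresh data.}
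Let $\mc{E}$ be the set of pairs $(\theta,z_1^n)$ such that $\theta$ minimizes
$\sum_iv_i\ell_{z_i}$ for some $v\in[1,1+1/n]^n$. The set of such $v$ is
compact, so $\mc{E}$ is Borel and we may choose $v=v(\theta,z_1^n)$ measurably
on it. By construction, $(\est,Z_1^n)\in\mc{E}$. For $T\subset[n]$ of size
$2s$ and fixed $\theta$, define
\begin{equation*}
  \pi_T(\theta,z_T):=\P\big((\theta,Z_1^n)\in\mc{E}\mid Z_T=z_T\big)
\end{equation*}
by integrating the coordinates outside $T$ against $P$. Put
$\beta=\delta n^{-8s}$ and
\begin{equation*}
  \Lambda(z_1^n):=\big\{\theta\mid(\theta,z_1^n)\in\mc{E}\text{ and }
  \pi_T(\theta,z_T)<\beta\text{ for all }T\text{ of size }2s\big\}.
\end{equation*}
The point $\theta(\ones_J+\xi_S)$ is a function of $\xi_S$ and
$Z_{S\cup J}$ only. Conditioning on these variables and taking $T=S\cup J$
shows that it lies in $\Lambda(Z_1^n)$ with probability at most $\beta$. Apply
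Proposition~\ref{proposition:compression} conditionally on the sample, and
then take expectations. There are at most $n^{2s}$ pairs $(S,J)$, so
\begin{equation*}
  \P\big(\est\in\Lambda(Z_1^n)\big)\le n^{8s}\beta=\delta.
\end{equation*}
With probability at least $1-\delta$, therefore, $\pi_T(\est,Z_T)\ge\beta$ for
some $T$.

\paragraph{Constructing the nearby distribution.}
Fix $\theta$, $T$, and $z_T$ with $\pi_T(\theta,z_T)\ge\beta$. We follow
Csisz\'ar's conditioning argument for convex sets of
distributions~\cite{Csiszar84}. Set $Z_i'=z_i$ for $i\in T$. Draw the other
$k=n-2s\ge n/2$ coordinates from $P^k$ conditioned on
$(\theta,Z')\in\mc{E}$, and let $v=v(\theta,Z')$. Define
\begin{equation*}
  P'(A):=\frac{\E\big[\sum_{i=1}^nv_i1\{Z_i'\in A\}\big]}
  {\E\big[\sum_{i=1}^nv_i\big]}.
\end{equation*}
For $i\notin T$, the law of $Z_i'$ has density at most $1/\beta$ with respect
to $P$, so $P'\in\mc{P}$. For each $\theta'\in\Theta$ we have
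$\sum_iv_i\ell_{Z_i'}(\theta)\le\sum_iv_i\ell_{Z_i'}(\theta')$ almost surely.
Taking expectations shows that $\theta$ minimizes $L_{P'}$. Separating the
indices outside and inside $T$ gives $P'=(1-\eta)Q+\eta R$, where $R$ is
supported on $z_T$ and $\eta\le4s/n$.

It remains to bound $\dkl{Q}{P}$. The conditioned law has divergence at most
$\log(1/\beta)$ from $P^k$. Let $\overline Q$ be the average of its $k$
marginals. Divergence from a product measure is superadditive over marginals
and convex, so
\begin{equation*}
  \dkl{\overline Q}{P}\le\frac{\log(1/\beta)}{k}.
\end{equation*}
Since $1\le v_i\le1+1/n$, the density $\alpha=dQ/d\overline Q$ can be taken
between $(1+1/n)^{-1}$ and $1+1/n$. The nonnegative function
$\psi(t)=t\log t-t+1$ satisfies
$\psi(\alpha t)=\alpha\psi(t)+t\alpha\log\alpha+1-\alpha$. Substitute
$t=d\overline Q/dP$ and integrate against $P$ to get
\begin{equation*}
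  \dkl{Q}{P}\le2\dkl{\overline Q}{P}+\frac2n
  \le\frac{32s\log n+4\log(1/\delta)+2}{n}\le C\rho_n(\delta).
\end{equation*}
Convexity of the squared Hellinger distance finally gives
$\dhel^2(P,P')\le\frac12\dkl{Q}{P}+\eta$. \qed

\subsection{Proof of Theorem~\ref{theorem:dividing-line}}

\paragraph{Necessity.}
Suppose that $\inf_n\minimax_n=0$, and fix $\epsilon>0$. Choose $n$ and an
estimator whose expected excess risk is at most $\epsilon$ on all of $\mc{P}$.
For finitely supported $Q$, let $\mu_Q$ be the law of its output under $Q^n$,
so that $L_Q(\mu_Q)\le L_Q^\star+\epsilon$. Write $\mu_z$ for this law when the
data come from the point mass $\delta_z$.

Consider $P_t=(1-t)Q+t\delta_z$ for $t\in\{1/3,2/3\}$. As measures,
$P_t^n\ge3^{-n}Q^n$ and $P_t^n\ge3^{-n}\delta_z^n$. Excess risks are
nonnegative, so both $\mu_Q$ and $\mu_z$ have excess risk in $[0,3^n\epsilon]$
under $P_t$. Hence $|L_{P_t}(\mu_Q)-L_{P_t}(\mu_z)|\le3^n\epsilon$. Because
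$\delta_z=2P_{2/3}-P_{1/3}$, it follows that
\begin{equation*}
  \bar\ell_z(\mu_Q)\le\bar\ell_z(\mu_z)+3^{n+1}\epsilon
  \le(1+3^{n+1})\epsilon.
\end{equation*}
This bound depends on neither $z$ nor $Q$, so Condition~\ref{cond:regret}
holds.

\paragraph{Sufficiency.}
Fix $\epsilon>0$ and let $M=M(\epsilon)$. The set $\mc{M}$ of probability
measures $\mu$ on $\Theta$ with $\sup_z\bar\ell_z(\mu)\le M$ is convex and
weakly compact. For fixed $\theta$, the payoff $L_Q(\mu)-L_Q(\theta)$ is affine
in the finitely supported distribution $Q$, and affine and continuous in
$\mu$. Fan's minimax theorem~\cite{Fan53} therefore allows us to exchange
$\min_{\mu\in\mc{M}}$ and $\sup_Q$. By Condition~\ref{cond:regret}, there is
then $\mu_\theta\in\mc{M}$ with
\begin{equation}
  \label{eqn:dominate}
  \bar\ell_z(\mu_\theta)\le\bar\ell_z(\theta)+\epsilon
  \quad\text{for all }z\in\mc{Z}.
\end{equation}
The pairs $(\theta,\mu)$ with this property form a compact set, so we may take
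$\theta\mapsto\mu_\theta$ to be Borel. Our estimator computes $\est$ and
outputs a draw from $\mu_{\est}$.

Write $\bar L_P=\E_P[\bar\ell_Z]$, which differs from $L_P$ by a constant. On
the event of Theorem~\ref{theorem:backward}, let $\tau=\tv{P-P'}$. For every
$\theta\in\Theta$,
\begin{align*}
  \bar L_P(\mu_{\est})
  &\le\bar L_{P'}(\mu_{\est})+M\tau
  \le\bar L_{P'}(\est)+\epsilon+M\tau\\
  &\le\bar L_{P'}(\mu_\theta)+\epsilon+M\tau
  \le\bar L_P(\mu_\theta)+\epsilon+2M\tau
  \le\bar L_P(\theta)+2\epsilon+2M\tau.
\end{align*}
The first and fourth inequalities use $0\le\bar\ell_z(\mu)\le M$ on $\mc{M}$.
The second and fifth use~\eqref{eqn:dominate}, and the third holds because
$\est$ minimizes $L_{P'}$. Off that event, the excess risk of $\mu_{\est}$ is
at most $M$. Taking $\delta=1/n$ and using $\tau\le C\sqrt{\rho_n(\delta)}$
gives the stated bound. As $\epsilon$ was arbitrary, $\minimax_n\to0$. \qed

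\section{Discussion}
\label{sec:discussion}

For continuous losses satisfying Assumption~\ref{assumption:unique}, sampling
costs no more than a change of the distribution by $d/n$ in squared Hellinger
distance, up to logarithms. Whether that change matters for excess risk or
parameter error is a deterministic question about the loss, and
Theorem~\ref{theorem:dividing-line} and Corollary~\ref{corollary:instance}
make this reduction precise.

Several questions remain. We do not know whether any logarithmic factor is
needed in Theorem~\ref{theorem:backward}. Four of our five come from
Lemma~\ref{lemma:balance}. The results are also statistical only, as they
presume that one can compute the global minimizer
in~\eqref{eqn:estimator}.

Assumption~\ref{assumption:unique} concerns all weightings, including very
sparse ones, and it excludes models such as mixtures and neural networks,
whose minimizers can jump. Example~\ref{example:nonunique} shows that some
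restriction is needed. A natural candidate for a weaker one is a bound on the
topological complexity of the solution sets.

Finally, the distribution $P'$ in Theorem~\ref{theorem:backward} may put a
little mass on sample points and in the tails of $P$. For heavy-tailed data
and unbounded losses, this can make the guarantee uninformative. It would be
valuable to know whether some estimator always returns an exact minimizer for
a distribution obtained from $P$ only by \emph{removing} a small fraction of
its mass.

\end{document}
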